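\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\vep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Up}{\Upsilon}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Hn}{\mathscr{H}_0}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\phm}{\phi_{\mathrm{m}}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{{\bf Multistage Tests for a Normal Mean:\\ A Short Proof of Chen's Formulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem by which X.~Chen evaluates the operating characteristic bounds of his multistage tests for a normal mean. The theorem gives sixteen formulas for the Gaussian probability of a domain enclosed by a hyperbola and a line. Its original proof takes eight lemmas and twenty-two geometrical configurations. We derive all sixteen formulas from one application of Green's theorem and one polynomial identity. Brief proofs of the bounds themselves, and of the power guarantees of the tests, are also included.
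\end{abstract}

\section{Introduction}

Let $X_1, X_2, \ldots$ be independent observations of a normal variable with mean $\mu$ and variance $\sigma^2$, and suppose that we must decide on which side of a given number $\gamma$ the mean lies. Put $\theta = (\mu-\gamma)/\sigma$ and fix $\vep > 0$. The task is to test $\Hn: \theta \le -\vep$ against $\mathscr{H}_1: \theta \ge \vep$. For given $\alpha, \beta \in (0,1)$, the operating characteristic (OC) function $L(\theta) = \Pr\{\text{Accept } \Hn \mid \theta\}$ should satisfy
\begin{equation}\label{risk}
L(\theta) \ge 1-\alpha \quad \text{for } \theta \le -\vep, \qquad\qquad
L(\theta) \le \beta \quad \text{for } \theta \ge \vep .
\end{equation}

Chen \cite{Chen, ChenTH} proposed multistage tests for this problem with a bounded number of samples. (For earlier exact calculations on group sequential $t$-tests, see \cite{JT}.) His tests are tuned by means of bounds on $L$. When $\sigma$ is unknown, the bounds lead to the standard Gaussian probability of a planar domain between a hyperbola and a line. The central result of \cite{Chen}, Theorem 8 there, expresses this probability by integrals of elementary functions over bounded ranges of angles.

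The only proof of that theorem known to us is the original one. It divides the boundary into the parts that are visible and invisible from the origin, and this is laborious in three ways. First, different integration formulas are needed according as the domain contains the origin or not. Second, the polar equation of the hyperbola has two roots, and three lemmas are spent on choosing between them. Third, the visible part must be found anew for each position of the origin, which takes twenty-two figures.

In this paper, we parametrize the boundary by its vertical coordinate and let the polar angle move in either direction. The resulting proof has the following features: i) One integration formula serves for bounded and unbounded domains, with the origin inside or outside. ii) One identity selects the root, by the sign of an explicit function. iii) That function has only four possible sign patterns, and the sixteen formulas are read off from them. No figure and no notion of visibility is needed.

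The integration formula is not new in substance. Angular integrals for Gaussian probabilities of polygons are familiar from Owen \cite{Owen} and Craig \cite{Craig}. The contour integral of $(1-e^{-r^2/2})\,d\phi$ was used by Patera \cite{Patera} for satellite collision probabilities, and signed crossings of rays are used by Das and Geisler \cite{DG}. The two polar roots, and the points where tangents of the hyperbola meet its axis, already occur in \cite{Chen}. Our contribution is the derivation of Chen's formulas from the contour integral and the identity (\ref{key}) below.

The tests have $s$ stages, with sample sizes $n_1 < \cdots < n_s$. At stage $\ell$, a statistic is compared with thresholds $a_\ell \le b_\ell$, where $a_s = b_s$, and a decision variable $\bD_\ell$ is set as follows:

(i) $\bD_\ell = 1$ if the statistic is at most $a_\ell$;

(ii) $\bD_\ell = 2$ if it exceeds $b_\ell$;

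(iii) $\bD_\ell = 0$ otherwise. We also put $\bD_0 = 0$.

\noindent Sampling ends at the first nonzero $\bD_\ell$, with acceptance of $\Hn$ if it is $1$ and rejection if it is $2$. The design depends on a positive integer $\tau$ and on numbers $\rho, \zeta > 0$. We assume $\zeta(\alpha+\beta) < 1$, so that the two critical values of each design have a positive sum.

The paper is arranged as follows. Sections 2 and 3 state the tests and their OC bounds, for known and unknown variance respectively. Theorems 1--4 there correspond to Theorems 1--4 of \cite{Chen}. Section 4 evaluates the bounds and contains the main result, Theorem \ref{main}. Section 5 concludes. The proofs are in the Appendices, and the proof of the main result consists of Appendices C and E alone. The numerical algorithms of \cite{Chen} are not discussed.

As to notation, $U$ and $V$ are always independent standard normal variables, and $\Phi$ is their distribution function. The upper $\delta$-quantile of the standard normal law is $\Z_\delta$, and that of Student's law with $n$ degrees of freedom is $t_{n,\delta}$. The functions $\arccos$ and $\arctan$ take their principal values, and $\phi_k = \arctan k$. For a function $F$ we write $F[x,y] = \int_x^y F(\phi)\,d\phi$, so that $F[y,x] = -F[x,y]$.

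\section{Testing a Normal Mean with Known Variance}

When $\sigma$ is known, the statistic at stage $\ell$ is $T_\ell = \sqrt{n_\ell}\,(\overline{X}_{n_\ell}-\gamma)/\sigma$, where $\overline{X}_n$ is the mean of the first $n$ observations. Chen's plan is the following.

\begin{theorem}\label{plan1}
Let $n_1 < \cdots < n_s$ be the distinct values of
$\big\lceil \frac{(\Z_{\zeta\alpha}+\Z_{\zeta\beta})^2}{4\vep^2}(1+\rho)^{i-\tau} \big\rceil$, $i = 1, \ldots, \tau$. Let
\[
a_\ell = \vep\sqrt{n_\ell}-\Z_{\zeta\beta}, \quad b_\ell = \Z_{\zeta\alpha}-\vep\sqrt{n_\ell} \quad (\ell < s), \qquad
a_s = b_s = \tfrac12(\Z_{\zeta\alpha}-\Z_{\zeta\beta}).
\]
Then $L$ is decreasing on $\mathbb{R}$, and (\ref{risk}) holds whenever $\zeta \le 1/\tau$.
\end{theorem}

The OC function can be bounded by looking at two consecutive stages at a time. Here and in Section 3, $k_\ell = \sqrt{n_\ell/n_{\ell-1}-1}$ for $2 \le \ell \le s$.

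\begin{theorem}\label{oc1}
Let $G_\ell(x) = \Pr\big\{ b_\ell \le U+\sqrt{n_\ell}\,\theta \le k_\ell V + x\sqrt{n_\ell/n_{\ell-1}} \big\}$ and
\[
\varphi(\theta,\zeta,\alpha,\beta) = \Phi(\sqrt{n_1}\,\theta-b_1) + \sum_{\ell=2}^s \big[ G_\ell(b_{\ell-1})-G_\ell(a_{\ell-1}) \big].
\]
Then $1-\varphi(\theta,\zeta,\alpha,\beta) \le L(\theta) \le \varphi(-\theta,\zeta,\beta,\alpha)$ for every $\theta$. Both inequalities are strict if $s \ge 3$, and both are equalities if $s \le 2$.
\end{theorem}

These theorems are proved in Appendices A and B. In \cite{Chen} the inequalities are printed as strict, without the exception for $s \le 2$.

\section{Testing a Normal Mean with Unknown Variance}

When $\sigma$ is unknown, the statistic is $\wh{T}_\ell = \sqrt{n_\ell}\,(\overline{X}_{n_\ell}-\gamma)/\wh{\sigma}_{n_\ell}$, where $\wh{\sigma}_n^2 = \frac{1}{n-1}\sum_{i=1}^n (X_i-\overline{X}_n)^2$. This presupposes $n_1 \ge 2$, which in the following plan is automatic for small $\zeta$.

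\begin{theorem}\label{plan2}
Let $n^*$ be the least $n \ge 2$ with $t_{n-1,\zeta\alpha}+t_{n-1,\zeta\beta} \le 2\vep\sqrt{n-1}$, and let $n_1 < \cdots < n_s$ be the distinct values of $\lceil n^*(1+\rho)^{i-\tau}\rceil$, $i = 1, \ldots, \tau$. Let
\[
a_\ell = \vep\sqrt{n_\ell-1}-t_{n_\ell-1,\zeta\beta}, \qquad b_\ell = t_{n_\ell-1,\zeta\alpha}-\vep\sqrt{n_\ell-1} \qquad (\ell < s),
\]
and $a_s = b_s = \frac12(t_{n_s-1,\zeta\alpha}-t_{n_s-1,\zeta\beta})$. Then $L$ is decreasing on $\mathbb{R}$, and (\ref{risk}) holds for all sufficiently small $\zeta$.
\end{theorem}

The corresponding bounds involve two more random variables.

\begin{theorem}\label{oc2}
Put $c_\ell = a_\ell/\sqrt{n_\ell-1}$ and $d_\ell = b_\ell/\sqrt{n_\ell-1}$. For $\ell \ge 2$, let $Y_\ell$ and $Z_\ell$ be chi-square variables with $n_{\ell-1}-1$ and $n_\ell-n_{\ell-1}-1$ degrees of freedom, with $U, V, Y_\ell, Z_\ell$ independent, and put
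\[
Q_\ell^{\pm}(x) = \Pr\Big\{ |d_\ell|\sqrt{V^2+Y_\ell+Z_\ell} \le U \pm \sqrt{n_\ell}\,\theta \le k_\ell V \pm x\sqrt{n_\ell Y_\ell/n_{\ell-1}} \Big\},
\]
\[
\mathcal{P}_\ell = \begin{cases}
Q_\ell^+(d_{\ell-1})-Q_\ell^+(c_{\ell-1}) & \text{for } d_\ell \ge 0,\\[2pt]
\Pr\{a_{\ell-1} < \wh{T}_{\ell-1} \le b_{\ell-1}\} + Q_\ell^-(d_{\ell-1})-Q_\ell^-(c_{\ell-1}) & \text{for } d_\ell < 0.
\end{cases}
\]
Let $\mathcal{P}(\theta,\zeta,\alpha,\beta) = \Pr\{\wh{T}_1 > b_1\} + \sum_{\ell=2}^s \mathcal{P}_\ell$. Then
$1-\mathcal{P}(\theta,\zeta,\alpha,\beta) \le L(\theta) \le \mathcal{P}(-\theta,\zeta,\beta,\alpha)$ for every $\theta$.
\end{theorem}

Appendices A and B prove these theorems together with those of Section 2.

\section{Evaluation of the OC Bounds}

Each $G_\ell(x)$ is the Gaussian probability of a domain lying between two graphs $u = f_1(v)$ and $u = f_2(v)$. The same is true of $Q^\pm_\ell(x)$ once we condition on $Y_\ell$ and $Z_\ell$. We begin with a general formula for such domains, for which we must fix the polar angle along a graph.

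\begin{definition}
Call $f: \mathbb{R} \to \mathbb{R}$ admissible if it is continuous and piecewise $C^1$, its derivative is bounded, and $f(0) \ne 0$. Its polar coordinates are the continuous functions $r(v) > 0$ and $\phi(v)$ such that $(f(v),v) = (r\cos\phi, r\sin\phi)$, with $0 < \phi(v) < \pi$ for $v > 0$.
\end{definition}

The graph crosses the $u$-axis at angle $0$ if $f(0) > 0$ and at angle $\pi$ if $f(0) < 0$. Hence
\begin{equation}\label{angle}
\phi(v) = \begin{cases}
\arccos(f/r) & \text{for } v \ge 0,\\
-\arccos(f/r) & \text{for } v < 0, \ f(0) > 0,\\
2\pi-\arccos(f/r) & \text{for } v < 0, \ f(0) < 0.
\end{cases}
\end{equation}
Values at $v = \infty$ are understood as limits.

\begin{theorem}\label{green}
Let $f_1, f_2$ be admissible, with polar coordinates $(r_1,\phi_1)$ and $(r_2,\phi_2)$. Suppose that $\{v : f_1(v) \le f_2(v)\}$ is an interval with endpoints $p \le q$, where $p$ is finite and $0 < q \le \infty$. Then
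\[
\Pr\{f_1(V) \le U \le f_2(V)\} = \frac{\phi_1(p)-\phi_2(p)}{2\pi} + E_1 - E_2, \qquad
E_j = \frac{1}{2\pi}\int_p^q e^{-r_j^2/2}\,\phi_j'\,dv .
\]
If $f_j(v) = kv+c$, then $\phi_k+\phi_j(\infty) = \frac{\pi}{2}$ and
\[
E_j = \Psi_{c,k}[\phi_k+\phi_j(p),\ \phi_k+\phi_j(q)], \qquad \text{where} \quad
\Psi_{c,k}(\phi) = \frac{1}{2\pi}\exp\Big( -\frac{c^2}{2(1+k^2)\cos^2\phi} \Big).
\]
\end{theorem}

The proof is in Appendix C. For known variance both graphs are lines, and we recover Theorem 7 of \cite{Chen}.

\begin{theorem}\label{wedge}
Let $k > 0$ and $\phi_R = \arctan\frac{h-g}{kh}$, with $\phi_R = \frac{\pi}{2}$ if $h = 0$. Then
\[
\Pr\{h \le U \le kV+g\} = \begin{cases}
\Psi_{g,k}[\frac{\pi}{2}, \pi+\phi_k+\phi_R] - \Psi_{h,0}[\frac{\pi}{2}, \pi+\phi_R] & \text{for } \max(g,h) < 0,\\[2pt]
1 - \Psi_{h,0}[\frac{\pi}{2}, \pi+\phi_R] - \Psi_{g,k}[\phi_k+\phi_R, \frac{3\pi}{2}] & \text{for } h \le 0 \le g,\\[2pt]
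\Psi_{h,0}[\phi_R, \frac{\pi}{2}] - \Psi_{g,k}[\phi_k+\phi_R, \frac{\pi}{2}] & \text{otherwise.}
\end{cases}
\]
\end{theorem}

The proof is in Appendix D. For unknown variance, the domain of interest is
\[
\D = \big\{ (u,v) : \sqrt{\lambda v^2+h} \le u-\vt \le kv+g \big\}, \qquad k > 0, \quad \lambda > 0, \quad h \ge 0, \quad k^2 \ne \lambda .
\]
Our main result is Theorem 8 of \cite{Chen}. The symbols $\psi, \chi, w_B$ allow us to print its sixteen formulas in eight rows.

\begin{theorem}\label{main}
Put $\eta = \vt^2-h$ and $\Delta = h(k^2-\lambda)+\lambda g^2$. If $k^2 < \lambda$ and either $g \le 0$ or $\Delta < 0$, then $\Pr\{(U,V) \in \D\} = 0$. In all other cases, define
\[
v_A = \frac{gk-\sqrt{\Delta}}{\lambda-k^2}, \qquad v_B = \frac{gk+\sqrt{\Delta}}{\lambda-k^2}, \qquad
\phm = \arctan\sqrt{\frac{h}{\lambda|\eta|}},
\]
\[
u_P = \vt+g+kv_P, \qquad \phi_P = \arccos\frac{u_P}{\sqrt{u_P^2+v_P^2}} \qquad (P = A, B),
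\]
\[
w_A = \vt+\frac{h}{u_A-\vt}, \qquad
(\psi, \chi, w_B) = \begin{cases}
\big( \phi_B, \ \phi_k+\phi_B, \ \vt+\frac{h}{u_B-\vt} \big) & \text{for } k^2 < \lambda,\\[3pt]
\big( \arctan\frac{1}{\sqrt{\lambda}}, \ \frac{\pi}{2}, \ \vt \big) & \text{for } k^2 > \lambda,
\end{cases}
\]
and let $\Psi = \Psi_{\vt+g,k}$ and
\[
\Up(\phi) = \frac{1}{2\pi}\exp\Big( -\frac{\eta^2}{2[\vt\cos\phi+N(\phi)]^2} \Big), \qquad
N(\phi) = \sqrt{h\cos^2\phi+\lambda\eta\sin^2\phi}.
\]
Then $\Pr\{(U,V) \in \D\}$ is given by rows 1--5 below if $v_A < 0$, and by rows 6--8 if $v_A \ge 0$.
{\small
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|l|l}
 & \text{Condition} & \Pr\{(U,V) \in \D\}\\ \hline
1 & w_B \ge 0 & \Up[\pi-\phi_A, \pi+\psi] - \Psi[\phi_k-\phi_A, \chi]\\
2 & w_B < 0 \le w_A & \Up[\pi-\phi_A, \pi+\phm] - \Up[\psi, \phm] - \Psi[\phi_k-\phi_A, \chi]\\
3 & w_A < 0 \le \vt+\sqrt{h} & \Up[\pi-\phm, \pi+\phm] - \Up[\psi, \phm] - \Up[\phi_A, \phm] - \Psi[\phi_k-\phi_A, \chi]\\
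4 & \vt+\sqrt{h} < 0 \le \vt+g & 1 - \Up[\psi, 2\pi-\phi_A] - \Psi[\phi_k-\phi_A, \chi]\\
5 & \vt+g < 0 & \Psi[\chi, \phi_k-\phi_A+2\pi] - \Up[\psi, 2\pi-\phi_A]\\ \hline
6 & w_B \ge 0 & \Up[\pi+\phi_A, \pi+\psi] - \Psi[\phi_k+\phi_A, \chi]\\
7 & w_B < 0 \le w_A & \Up[\pi+\phi_A, \pi+\phm] - \Up[\psi, \phm] - \Psi[\phi_k+\phi_A, \chi]\\
8 & w_A < 0 & \Psi[\chi, \phi_k+\phi_A] - \Up[\psi, \phi_A]
\end{array}
\]}
\end{theorem}

The proof is in Appendix E. To compare with \cite{Chen}, note that $\Delta-g^2k^2 = (\lambda-k^2)(g^2-h)$. For $k^2 < \lambda$, therefore, $v_A < 0$ means $g > \sqrt{h}$, and the rows are Chen's $I_{\mathrm{np},1}, \ldots, I_{\mathrm{np},5}$ and $I_{\mathrm{pp},1}, I_{\mathrm{pp},2}, I_{\mathrm{pp},3}$. For $k^2 > \lambda$, the condition $v_A < 0$ means $gk > \sqrt{\Delta}$, and the rows are his $I_{\mathrm{n},1}, \ldots, I_{\mathrm{n},5}$ and $I_{\mathrm{p},1}, I_{\mathrm{p},2}, I_{\mathrm{p},3}$.

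At exceptional parameter values, some of the definitions involve division by zero, here as in \cite{Chen}. The theorem includes these values under the following conventions. If $h = 0$, a quotient with numerator $h$ is $0$. If $\eta = 0 < h$, then $\phm = \frac{\pi}{2}$. If $u_A = v_A = 0$, then $\phi_A = 0$. Finally, if $\eta = 0$, then $\Up$ is computed from the right side of
\begin{equation}\label{rational}
\frac{\eta}{\vt\cos\phi+N(\phi)} = \frac{\vt\cos\phi-N(\phi)}{\cos^2\phi-\lambda\sin^2\phi}.
\end{equation}

\section{Conclusion}

We have shown that Chen's sixteen formulas are a single contour integral, cut at the zeros of the function $w(v) = \vt+h/\sqrt{\lambda v^2+h}$. Along the hyperbola, $r^2\phi' = w$. Thus the angle reverses direction exactly where the polar root changes, and oriented integrals supply the signs that the original proof finds by deciding what is visible. The same contour integral gives the formulas for known variance.

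\appendix

\section{Proof of Theorems \ref{plan1} and \ref{plan2}}

In both plans, $n_s$ is the least sample size at which the expression defining $a_\ell$ is at least the expression defining $b_\ell$. So $a_\ell < b_\ell$ for $\ell < s$, and for every $\ell \le s$ we have, respectively,
\begin{equation}\label{bl}
b_\ell \ge \Z_{\zeta\alpha}-\vep\sqrt{n_\ell}, \qquad\qquad b_\ell \ge t_{n_\ell-1,\zeta\alpha}-\vep\sqrt{n_\ell-1}.
\end{equation}
Reflecting the observations about $\gamma$ changes the signs of $\theta$ and of the statistics. Exchanging $\alpha$ and $\beta$ keeps $n_\ell$ and replaces $(a_\ell,b_\ell)$ by $(-b_\ell,-a_\ell)$. Doing both exchanges acceptance and rejection almost surely. Hence, here and in Appendix B, it suffices to bound the probability of rejection.

Write $X_i = \gamma+\sigma(\theta+\xi_i)$ with $\xi_i$ standard normal. The statistic at stage $\ell$ is $(U_\ell+\sqrt{n_\ell}\,\theta)/S_\ell$, where $U_\ell = n_\ell^{-1/2}\sum_{i \le n_\ell}\xi_i$ and $S_\ell$ is $1$ or $\wh{\sigma}_{n_\ell}/\sigma$. For fixed $\xi_1, \xi_2, \ldots$, it increases with $\theta$. Rejection occurs exactly when, for some $\ell$, the $\ell$-th statistic exceeds $b_\ell$ and the $i$-th exceeds $a_i$ for all $i < \ell$. This event grows with $\theta$, so $L$ is nonincreasing. It is in fact strictly decreasing, since it is nonconstant and, as the probability of a fixed set under a Gaussian shift, analytic. It remains to bound $\sum_\ell \Pr\{\bD_\ell = 2\}$ at $\theta = -\vep$.

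For known variance, (\ref{bl}) bounds each of the $s \le \tau$ terms by $\zeta\alpha$. This proves Theorem \ref{plan1}.

For unknown variance, put $n = n_\ell$ and $C = (n-1)S_\ell^2$, a chi-square variable with $n-1$ degrees of freedom that is independent of $U_\ell$. By (\ref{bl}), $\bD_\ell = 2$ implies
\[
W := U_\ell+\vep(\sqrt{C}-\sqrt{n}) > S_\ell\, t_{n-1,\zeta\alpha}.
\]
We have $\mathbb{E}W^2 \le 1+\vep^2\,\mathbb{E}(C-n)^2/n \le 1+2\vep^2$. For $x > 0$, Jensen's inequality and $\mathbb{E}S_\ell \le 1$ give $\mathbb{E}\Phi(xS_\ell) \le \Phi(x)$, so $t_{n-1,\zeta\alpha} \ge \Z_{\zeta\alpha} > 0$ when $\zeta\alpha < \frac12$. Therefore
\[
\Pr\{\bD_\ell = 2\} \le \Pr\{S_\ell < \tfrac12\} + 4(1+2\vep^2)/\Z_{\zeta\alpha}^2 .
\]
As $\zeta \to 0$, both $\Z_{\zeta\alpha}$ and $n_1 \ge n^*(1+\rho)^{1-\tau}$ tend to infinity, and $S_\ell \to 1$ in probability. So each of the at most $\tau$ terms tends to $0$. This proves Theorem \ref{plan2}.

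\section{Proof of Theorems \ref{oc1} and \ref{oc2}}

The argument is that of \cite{Chen}, in condensed form. Clearly
\begin{equation}\label{union}
1-L(\theta) \le \sum_{\ell=1}^s \Pr\{\bD_{\ell-1} = 0, \ \bD_\ell = 2\},
\end{equation}
with equality if $s \le 2$. For known variance and $s \ge 3$ the inequality is strict, because $(T_1,T_2,T_3)$ has a positive density and so $\Pr\{\bD_1 = 1, \bD_2 = 0, \bD_3 = 2\} > 0$.

Fix $\ell \ge 2$ and put $m = n_{\ell-1}$, $n = n_\ell$, $k = k_\ell$. For the blocks $\xi_1, \ldots, \xi_m$ and $\xi_{m+1}, \ldots, \xi_n$, let $W_1, W_2$ be the standardized sums and $Y, Z$ the sums of squared deviations from the block means. These four variables are independent, and $(Y,Z)$ has the law of $(Y_\ell,Z_\ell)$. Make the rotation
\[
U = \sqrt{m/n}\,(W_1+kW_2), \qquad V = \sqrt{m/n}\,(W_2-kW_1).
\]
Then $U = U_\ell$, and the sum of squared deviations of $\xi_1, \ldots, \xi_n$ is $W_1^2+W_2^2+Y+Z-U^2 = V^2+Y+Z$. Hence
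\[
T_\ell = U+\sqrt{n}\,\theta, \quad T_{\ell-1} = \sqrt{\tfrac{m}{n}}\,(T_\ell-kV), \quad
\frac{\wh{T}_\ell}{\sqrt{n-1}} = \frac{T_\ell}{\sqrt{V^2+Y+Z}}, \quad
\frac{\wh{T}_{\ell-1}}{\sqrt{m-1}} = \frac{T_{\ell-1}}{\sqrt{Y}}.
\]
It follows that
\begin{align*}
G_\ell(x) &= \Pr\{T_{\ell-1} \le x, \ T_\ell > b_\ell\},\\
Q_\ell^+(x) &= \Pr\{\wh{T}_{\ell-1} \le x\sqrt{m-1}, \ \wh{T}_\ell > b_\ell\} \qquad \text{if } d_\ell \ge 0,\\
Q_\ell^-(x) &= \Pr\{\wh{T}_{\ell-1} > x\sqrt{m-1}, \ \wh{T}_\ell \le b_\ell\} \qquad \text{if } d_\ell < 0,
\end{align*}
where the last line uses the symmetry $(U,V) \mapsto (-U,-V)$. Taking differences shows that the right side of (\ref{union}) is, term by term, $\varphi(\theta,\zeta,\alpha,\beta)$ or $\mathcal{P}(\theta,\zeta,\alpha,\beta)$.

\section{Proof of Theorem \ref{green}}

The form
\[
\omega = (1-e^{-r^2/2})\,d\phi = \frac{1-e^{-r^2/2}}{r^2}\,(u\,dv-v\,du)
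\]
is smooth on the whole plane, since the quotient is a power series in $r^2 = u^2+v^2$. Its differential is $e^{-r^2/2}\,r\,dr \wedge d\phi = e^{-r^2/2}\,du \wedge dv$. Take a finite $t > 0$ in $[p,q]$. By Green's theorem,
\[
2\pi\Pr\{f_1(V) \le U \le f_2(V), \ V \le t\} = \oint d\phi - \oint e^{-r^2/2}\,d\phi .
\]
The graphs meet at height $p$, so the contour runs up the graph of $f_2$, along a horizontal segment at height $t$, and down the graph of $f_1$. On the way, the angle passes continuously from $\phi_2(p)$ through $\phi_2(t)$ and $\phi_1(t)$ to $\phi_1(p)$. Thus $\oint d\phi = \phi_1(p)-\phi_2(p)$.

If $q < \infty$, take $t = q$, and the segment is a point. If $q = \infty$, let $t \to \infty$. The segment contributes at most $\pi e^{-t^2/2}$ in absolute value to the last integral, and the integrals $E_j$ converge because $\phi_j'$ is bounded and $r_j \ge |v|$. In both cases the last integral becomes $2\pi(E_2-E_1)$, which is the first assertion.

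On the line $u-kv = c$ we have $r\sqrt{1+k^2}\cos(\phi+\phi_k) = c$, and $\phi \to \frac{\pi}{2}-\phi_k$ as $v \to \infty$. The second assertion follows by substitution.

\section{Proof of Theorem \ref{wedge}}

For $gh \ne 0$, apply Theorem \ref{green} with $f_1 = h$, $f_2 = kv+g$, $p = (h-g)/k$ and $q = \infty$. With $x_j = \phi_j(p)$, the probability is
\[
\frac{x_1-x_2}{2\pi} + \Psi_{h,0}[x_1, \tfrac{\pi}{2}] - \Psi_{g,k}[\phi_k+x_2, \tfrac{\pi}{2}].
\]
Here $x_1 = \phi_R$ if $h > 0$, and $x_1 = \pi+\phi_R$ if $h < 0$. By (\ref{angle}), $x_2 = x_1$ unless $h < 0 < g$, in which case $x_2 = x_1-2\pi$. Since $\Psi_{g,k}$ has period $\pi$, this gives the three formulas. The case $h = 0 \ne g$ follows by letting $h \to 0$ with $gh < 0$, and then the case $g = 0$ by letting $g \downarrow 0$.

\section{Proof of Theorem \ref{main}}

Put $z(v) = \sqrt{\lambda v^2+h}$, so that $\D$ lies between the graphs of $f_1 = \vt+z$ and $f_2 = \vt+g+kv$.

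\paragraph{The range of $v$.}
Since $z$ is convex, $J = \{v : z(v) \le kv+g\}$ is a closed interval. The quadratic
\[
z^2-(kv+g)^2 = (\lambda-k^2)(v-v_A)(v-v_B)
\]
is nonpositive on $J$ and vanishes at its finite endpoints. If $k^2 > \lambda$, then $J$ is bounded below, contains all large $v$, and misses $(v_B,v_A)$, so $J = [v_A,\infty)$. Let $k^2 < \lambda$. Then $J$ is empty if $\Delta < 0$, and $J \subseteq \{0\}$ if $g \le 0$, which gives probability zero. If $\Delta \ge 0$ and $g > 0$, then on $[v_A,v_B]$ we have $|kv+g| \ge z \ge k|v|$, which excludes $kv+g < 0$, so $J = [v_A,v_B]$. In every case left to consider, $J$ thus runs from $v_A$ to $q$, where $q$ is $v_B$ or $\infty$, $q > 0$ and $q \ge |v_A|$.

\paragraph{The contour integral.}
Assume until the last paragraph that $\eta \ne 0$ and $\vt+g \ne 0$. Then $f_1$ and $f_2$ are admissible, with $\phi_1(q) = \psi$ and $\phi_k+\phi_2(q) = \chi$. With $x_j = \phi_j(v_A)$, Theorem \ref{green} gives
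\begin{equation}\label{master}
\Pr\{(U,V) \in \D\} = \frac{x_1-x_2}{2\pi} + E_1 - \Psi[\phi_k+x_2, \chi].
\end{equation}

\paragraph{The identity.}
Put $w(v) = \vt+h/z(v)$. At a point $(u,v) = (r\cos\phi, r\sin\phi)$ of the graph of $f_1$, we have $zw = \vt u-\eta$ and
\begin{equation}\label{key}
(\vt u-\eta)^2 - hu^2 - \lambda\eta v^2 = \eta\,\big[ (u-\vt)^2-\lambda v^2-h \big] = 0 .
\end{equation}
Dividing by $r^2$, we see that $\vt\cos\phi-\eta/r = zw/r$ has absolute value $N(\phi)$. So $\eta/r$ equals $\vt\cos\phi-N(\phi)$ where $w \ge 0$, and $\vt\cos\phi+N(\phi)$ where $w \le 0$. That is,
\begin{equation}\label{root}
\frac{1}{2\pi}\,e^{-r^2/2} = \begin{cases}
\Up(\pi+\phi) & \text{where } w \ge 0,\\
\Up(\phi) & \text{where } w \le 0.
\end{cases}
\end{equation}

\paragraph{The sign of $w$.}
The function $w$ is even and nonincreasing in $|v|$. Hence
\[
w_B = w(q) \ \le \ w_A = w(v_A) \ \le \ w(0) = \vt+\sqrt{h} = f_1(0).
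\]
If $v_A < 0$, then $0 \in J$, and also $f_1(0) \le f_2(0) = \vt+g$. The rows of the theorem simply record the place of $0$ in this chain. In rows 1 and 6, $w \ge 0$ on $J$. In rows 4, 5 and 8, $w < 0$ on $J$. In rows 2, 3 and 7, we have $\vt \le w_B < 0 < w(0)$. Then $\eta < 0$, and $w$ has exactly two zeros $\pm v_0$, with $0 < v_0 < q$. Here $|v_A| \le v_0$ in rows 2 and 7, while $v_A < -v_0$ in row 3. At the zeros, $u = \eta/\vt > 0$ and $N(\phi) = 0$, so $\phi_1(\pm v_0) = \pm\phm$.

Now cut $J$ at the zeros of $w$, and on each piece use (\ref{root}) and substitute $\phi = \phi_1(v)$. This gives the left table. The right table is (\ref{angle}) at $v = v_A$.
{\small
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|l}
\text{Rows} & w \text{ on } J & E_1\\ \hline
1, 6 & + & \Up[\pi+x_1, \pi+\psi]\\
2, 7 & {+}\,{-} & \Up[\pi+x_1, \pi+\phm] + \Up[\phm, \psi]\\
3 & {-}\,{+}\,{-} & \Up[x_1, -\phm] + \Up[\pi-\phm, \pi+\phm] + \Up[\phm, \psi]\\
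4, 5, 8 & - & \Up[x_1, \psi]
\end{array}
\qquad
\begin{array}{c|c|c}
\text{Rows} & x_1 & x_2\\ \hline
1, 2, 3 & -\phi_A & -\phi_A\\
4 & 2\pi-\phi_A & -\phi_A\\
5 & 2\pi-\phi_A & 2\pi-\phi_A\\
6, 7, 8 & \phi_A & \phi_A
\end{array}
\]}%
Inserting these entries in (\ref{master}) yields the eight rows of the theorem. In row 3 we also use that $\Up$ is even, so that $\Up[-\phi_A,-\phm] = -\Up[\phi_A,\phm]$.

\paragraph{The exceptional values.}
It remains to treat $\vt \in \{\pm\sqrt{h}, -g\}$. The numbers $v_A$, $v_B$, $w_A-\vt$ and $w_B-\vt$ do not depend on $\vt$. So a row that applies at $\vt$ also applies at all slightly larger $\vt'$, where it has been proved. Let $\vt' \downarrow \vt$. The probability is continuous under translation of $\D$. The limits of integration converge to their values at $\vt$, with the conventions of Section 4. The integrands lie in $[0,\frac{1}{2\pi}]$ and, by (\ref{rational}), converge at all but finitely many $\phi$. Bounded convergence completes the proof.

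\begin{thebibliography}{9}

\bibitem{Chen} X. Chen, ``Multistage hypothesis tests for the mean of a normal distribution,'' arXiv:0810.3946, 2008.

\bibitem{ChenTH} X. Chen, ``A new framework of multistage hypothesis tests,'' arXiv:0809.3170, 2008.

\bibitem{Craig} J. W. Craig, ``A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations,'' {\it Proceedings of IEEE MILCOM}, pp.~571--575, 1991.

\bibitem{DG} A. Das and W. S. Geisler, ``Methods to integrate multinormals and compute classification measures,'' arXiv:2012.14331, 2020.

\bibitem{JT} C. Jennison and B. W. Turnbull, ``Exact calculations for sequential $t$, $\chi^2$ and $F$ tests,'' {\it Biometrika}, vol.~78, pp.~133--141, 1991.

\bibitem{Owen} D. B. Owen, ``Tables for computing bivariate normal probabilities,'' {\it Annals of Mathematical Statistics}, vol.~27, pp.~1075--1090, 1956.

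\bibitem{Patera} R. P. Patera, ``General method for calculating satellite collision probability,'' {\it Journal of Guidance, Control, and Dynamics}, vol.~24, pp.~716--722, 2001.

\end{thebibliography}

\end{document}
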